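# Variable Selection and Optimal Error Exponents for the Partial Linear Single-Index Model with an Analytic Link and Weak Continuous Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract** The coefficients of discrete covariates in a single index are usually identified by assuming that the continuous covariates are strong enough to make the index distributions of different cells overlap. We determine what can be estimated without this assumption. The number of covariates is fixed, and the continuous ones have conditional densities comparable to log-concave densities. The unknown link is bounded and analytic in a strip, and is nondegenerate; in particular it is not periodic. Let $a$ be the norm of the continuous coefficients. If $a=n^{-o(1)}$, least squares estimates the index consistently, and the error exponent of each contrast is given by an obstacle problem in the strip. For normal errors and an essentially bounded index, this exponent cannot be improved. Under a minimum signal condition, a penalized version selects the true variables and attains the exponent of the true submodel, which can improve the rate by a power of $n$. If $a\le n^{-c}$, there are at least two discrete covariates, and the cells have distinct limiting index values, then no estimator of the index is uniformly consistent. We also give confidence sets that are valid uniformly in $a\ge0$.

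**Keywords** analytic link function; discrete covariates; potential theory; semiparametric model; variable selection; weak identification

**2000 MR Subject Classification** 62G08; 62G20

## 1 Introduction

This paper concerns the partial linear single-index model

$$E(Y|X,U,D)=X^\top\beta+\eta(U^\top\alpha+D^\top\theta),\tag{1}$$

where $U$ is continuous and $D$ takes finitely many values $d_1,\dots,d_K\in\mathbb R^q$, called cells. The vector $\gamma=(\alpha^\top,\theta^\top)^\top$ has norm one, and the link $\eta$ is unknown. The number $a=|\alpha|$ measures the strength of the continuous covariates. The vector $\tau=\theta/a$ expresses the discrete effects in units of the continuous ones.

Root-$n$ inference for index models is well developed. [9] studied semiparametric least squares, [3] used local quasi-likelihood, and [20] and [12] used splines. For variable selection, [13] proved the oracle property of a kernel-based SCAD estimator. Wang and Zhu [19] obtained it for penalized splines with fixed knots, assuming a positive first index coefficient and a nonsingular information matrix. Their housing example contains discrete covariates, which raises the question of what these assumptions demand.

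The classical requirement is that $a>0$, that $\eta$ is not periodic, and that changing $D$ does not split the support of the index into disjoint pieces (see [9] and [7, Chapter 2]). [8] constructed root-$n$ estimators of the discrete coefficients under an overlap condition of this kind. The condition is awkward in variable selection, where no coefficient is known to be large. If $U$ is bounded, overlap already fails when $a$ is below a positive constant. A link that is only assumed to be infinitely differentiable can then absorb a change in the width of a gap. A spline with fixed knots may still have nonsingular information, but that information comes from its parametric form. [11] studied slow rates caused by thin support in other models, and [10] studied set estimation with purely discrete regressors. We know of no rate theory for (1) without overlap.

We study links that are bounded and analytic in a strip. This class is infinite-dimensional and contains the logistic and probit links. Under Assumptions 1–4 below, we show that the difference between two neighboring cells is estimated with error at most $\exp\{-(1-o(1))t\}$. Here $t$ is the minimum, between the two cells, of the least superharmonic majorant of half the logarithm of the local sample size. For normal errors and an essentially bounded index we prove a matching lower bound. One formula covers fixed gaps, vanishing coefficients and overlap through normal tails.

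Several tools are classical. Harmonic measure governs noisy analytic continuation [4,17]. Critical levels of a potential govern the approximation of piecewise analytic functions [6,18]. The reduction of estimation to a modulus of continuity follows [5]. The new difficulty is that every cell has its own unknown shift, so the fitted and true links need not be close on any common set. We remove all shifts at once with a Wronskian, a device familiar from value distribution theory [16]. For the lower bound, we change one gap while keeping the others fixed, using multiple orthogonality of Angelesco type [15].

Section 2 defines the procedure. Section 3 proves the upper and lower bounds. Section 4 evaluates the exponent in examples, and Section 5 concludes.

## 2 Model and Method

### 2.1 Estimation and Variable Selection Procedure

We observe $n$ independent copies of $(Y,X,U,D)$, where $Y=f(X,U,D)+\varepsilon$ and $f$ is the function in (1). Fix $M>0$ and $\rho_*>0$. Let $\Omega_\rho=\{z\in\mathbb C:|\operatorname{Im}z|<\rho\}$. Let $\mathcal A(\rho)$ be the class of functions that are holomorphic and bounded by $M$ on $\Omega_\rho$ and real on $\mathbb R$. Write

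$$\mathcal F(\rho)=\{(\beta,\gamma,\eta):|\beta|\le M,\ |\gamma|=1,\ \eta\in\mathcal A(\rho)\},$$

and let $Q$ be the residual sum of squares. The procedure has two steps.

*Step 1.* Select the variables with nonzero coefficients in a minimizer over $\mathcal F(\rho_*)$ of

$$Q(\beta,\gamma,\eta)+(\log n)^4(\|\beta\|_0+\|\gamma\|_0),\tag{2}$$

where $\|\cdot\|_0$ counts nonzero entries.

*Step 2.* Consider the fits in $\mathcal F(\rho_*)$ that use only the selected variables and have $Q$ within $(\log n)^4$ of the minimum over such fits. Among them choose $(\hat\beta,\hat\gamma,\hat\eta)$ so that $\hat\eta\in\mathcal A(\hat\rho)$ with $\hat\rho\le\infty$ as large as possible. Put $\hat\tau=\hat\theta/|\hat\alpha|$, or $\hat\tau=0$ if $\hat\alpha=0$.

Both extrema exist by Montel's theorem. The vectors $\gamma$ and $-\gamma$ describe the same model after the link is reflected. When a fit is compared with the truth, we take the sign for which $\hat\alpha^\top\alpha\ge0$.

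### 2.2 Practical Issues

For fixed $\gamma$ and $\rho$, minimizing $Q$ is a convex problem. Our results concern global minimizers over $\gamma$. The estimator needs $M$ and the lower bound $\rho_*$, but not the true width of the strip.

A confidence set does require a stated width $\rho$. We use the set $\mathcal C(\rho)$ of index vectors of all fits in $\mathcal F(\rho)$ with

$$Q\le\min_{\mathcal F(\rho)}Q+(\log n)^4.$$

## 3 Asymptotic Theory and Oracle Properties

The true parameter $(\beta,\gamma,\eta)$ may depend on $n$. The dimensions and the law of $(X,U,D,\varepsilon)$ do not. The letters $c$ and $C$ denote positive constants independent of $n$, and $\|\cdot\|$ is the $L^2$ norm under the law of the covariates.

**Assumption 1.** The error is centered, sub-Gaussian and independent of the covariates. The vector $X$ is bounded, and $E\operatorname{Cov}(X|U,D)$ is positive definite. Every cell has positive probability, and the differences $d_k-d_l$ span $\mathbb R^q$.

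**Assumption 2.** Given $D=d_k$, the density of $U$ lies between two positive constant multiples of a log-concave probability density $\pi_k$.

**Assumption 3.** The parameter lies in $\mathcal F(\rho)$ for a fixed $\rho\ge\rho_*$. Moreover $\gamma\to\gamma_0=(\alpha_0^\top,\theta_0^\top)^\top$, and $\eta\to\eta_0$ locally uniformly on $\Omega_\rho$. The limit $\eta_0$ is neither periodic nor a finite linear combination of sines and cosines. If $\alpha_0=0$, the values $\eta_0(d_k^\top\theta_0)$ are not all equal.

**Assumption 4.** $a>0$ and $\log(1/a)=o(\log n)$.

Assumption 2 covers normal covariates and densities bounded above and below on a convex body. No overlap is assumed.

We now define the exponent. Let $p_k$ be the density of $U^\top\alpha+d_k^\top\theta$ when $U\sim\pi_k$, and let $m_k$ be its mean. Number the cells so that $m_1\le\dots\le m_K$. Fix $R$ such that $|m_k|+1\le R$ for every unit $\gamma$. For $|x|\le R$ put

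$$w_k(x)=\tfrac12\log_+\{nap_k(x)\},\qquad w(x)=\max_kw_k(x),$$

$$\Psi(x)=\inf\{v(x):v\ge0\text{ is superharmonic on }\Omega_\rho,\ v\ge w\text{ on }[-R,R]\}.\tag{3}$$

The exponent between neighboring cells is

$$t_j=\inf_{m_j\le x\le m_{j+1}}\Psi(x),\qquad 1\le j<K.\tag{4}$$

Let $e_i$ denote the coordinate vectors. For $S\subset\{1,\dots,q\}$ and a fixed $b\in\mathbb R^q$ with a nonzero entry in $S$, define

$$t(b;S)=\max\Big\{t:b\in\operatorname{span}\big(\{d_{j+1}-d_j:t_j\ge t\}\cup\{e_i:i\notin S\}\big)\Big\}.\tag{5}$$

We write $t(b)$ when $S=\{1,\dots,q\}$.

The proofs use the notation

$$\ell=\tfrac12\log n,\qquad\Lambda=\log\{(\log n)/a\}.$$

Assumption 4 gives $\Lambda=o(\ell)$. We need three standard facts.

(F1) The density $p_k$ is log-concave with variance of order $a^2$. Hence (see [14]) $ap_k(x)\le Ce^{-c|x-m_k|/a}$, and $ap_k\ge c$ on $J_k=[m_k-c_0a,m_k+c_0a]$ for a small fixed $c_0\le\min(1,\rho/8)$. It follows that:

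- $w\le\ell+C$, and $w_k\ge\ell-C$ on $J_k$;
- $w_k(x)=0$ unless $|x-m_k|\le Ca\log n$;
- $p_k\ge cp_k(x)$ on the convex hull of $x$ and $J_k$.

We write $I_{k,x}$ for the interval of length $c_0a$ that starts at $x$ and points towards $m_k$. It lies in this hull.

(F2) The Green function of $\Omega_\rho$ with a real pole $s$ is $G(z-s)$, where

$$G(z)=G_\rho(z)=-\log|\tanh(\pi z/4\rho)|.$$

Write $G\mu=\int G(\cdot-s)\,d\mu(s)$. For every superharmonic $v\ge0$ on $\Omega_\rho$, there is a finite measure $\mu$ on $[-R,R]$ with $G\mu=v$ on $[-R,R]$. This is balayage onto a segment, which is non-thin at each of its points [1, Chapters 5 and 7].

(F3) Suppose holomorphic functions $\phi_n$ converge locally uniformly on a strip to a function that is not identically zero. Then for large $n$,

$$|\phi_n(z)|\ge c\prod_i|z-z_{i,n}|$$

on a fixed complex neighborhood of $[-R,R]$, with a bounded number of factors. This follows from Hurwitz's theorem and the minimum modulus principle.

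**Lemma 1.** *Under Assumptions 1 and 2, with probability tending to one uniformly over the truth in $\mathcal F(\rho_*)$, every fit $\tilde f$ in $\mathcal F(\rho_*)$ satisfies*

$$Q(\tilde f)-Q(f)\ge\tfrac n2\|\tilde f-f\|^2-C(\log n)^3.$$

*Proof.* The event $|U|>C\log n$ has probability at most $n^{-3}$. Divide the remaining range of the index into $O(\log n)$ short intervals. On each of them, every link is within $n^{-2}$ of a Taylor polynomial of degree $O(\log n)$. Discretizing its coefficients, $\beta$ and $\gamma$ gives a net of accuracy $Cn^{-2}$ and log-cardinality $O(\log^3n)$.

Let $\Delta=\tilde f-f$. The variable $\Delta^2-2\varepsilon\Delta$ has mean $\|\Delta\|^2$, and its $k$th absolute moment is at most $k!C^k\|\Delta\|^2$ for $k\ge2$. By Bernstein's inequality, its sample sum exceeds $\frac34n\|\Delta\|^2-Cx$ with probability at least $1-e^{-x}$. Take a union bound over the net. The discretization error is $o_p(1)$. □

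**Lemma 2.** *Let $h$ be holomorphic and bounded by a constant on $\Omega_{\rho/2}$, and real on $\mathbb R$. Let $I$ be a real interval of length $c_0a$, and let $y\ge n^{-2}$. Suppose $|h|\le y$ on $I$ outside a subset of relative measure $(\log n)^{-2}$. Then $\sup_I|h^{(i)}|\le ye^{C_i\Lambda}$ for each fixed $i\ge0$.*

*Proof.* A Taylor polynomial of degree $L=O(\log n)$ approximates $h$ and its first $i$ derivatives on $I$ within $n^{-2}$. By the Remez inequality, filling in an exceptional set of relative measure $s\le1/2$ costs a factor $\exp(CL\sqrt s)$, which is bounded here. By Markov's inequality, each derivative costs a factor $2L^2/|I|\le e^{C\Lambda}$. Both inequalities are in [2, Chapter 5]. □

**Lemma 3.** *Let Assumptions 2 and 4 hold, and fix $\rho'\in[\rho/2,\rho]$. Suppose $v\ge0$ is superharmonic on $\Omega_{\rho'}$ and $v\ge w-C_1\Lambda$ on $[-R,R]$. Then for large $n$,*

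$$v(x)\ge\frac{c\,\ell\,G(|x-m_k|+a)}{\log(e/a)},\qquad|x|\le R.\tag{6}$$

*For each fixed $C_2$, we have $v/\Lambda\to\infty$ uniformly on $\{|x|\le R:|x-m_k|\le C_2a\log n\}$. Finally, given $\zeta>0$, if $\rho'$ is close enough to $\rho$, then $v\ge(1-\zeta)\Psi$ on $[-R,R]$ for large $n$.*

*Proof.* We have $v\ge\ell/2$ on $J_k$. The uniform probability measure on $J_k$ has Green potential at most $C\log(e/a)$. Comparing $v$ with this potential by the minimum principle gives (6).

If $a\le(\log n)^{-2}$, the right side of (6) is at least $c\ell$ on the stated set, and $\Lambda=o(\ell)$. Otherwise it is at least $c\ell/\log\log n$, and $\Lambda\le3\log\log n$. This proves the second assertion. By (F1) it implies $(1+o(1))v\ge w$ on $[-R,R]$.

Write $v=G_{\rho'}\mu$ on $[-R,R]$. Since $G_\rho\ge G_{\rho'}$ on the real line, $(1+o(1))G_\rho\mu$ is admissible in (3). Also $G_\rho/G_{\rho'}\to1$ uniformly on $0<|x|\le2R$ as $\rho'\uparrow\rho$. The last assertion follows. □

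In particular, $c\ell/\log(e/a)\le t_j\le\ell+C$, so every $t_j$ tends to infinity. The next theorem is the central stability bound.

**Theorem 1.** *Let Assumptions 1–4 hold, and fix $C_0,\zeta>0$. For large $n$, every $(\tilde\beta,\tilde\gamma,\tilde\eta)\in\mathcal F(\rho)$ with $\|\tilde f-f\|^2\le C_0(\log n)^4/n$ has $\tilde\alpha\ne0$ and satisfies*

$$|\tilde\gamma-\gamma|\le\zeta,\qquad|\tilde\beta-\beta|+\Big|\frac{\tilde\alpha}{|\tilde\alpha|}-\frac\alpha a\Big|\le n^{-1/2+\zeta},$$

$$a\,|(d_{j+1}-d_j)^\top(\tilde\tau-\tau)|\le e^{-(1-\zeta)t_j},\qquad1\le j<K.\tag{7}$$

*Proof.* It suffices to treat an arbitrary sequence of such fits, and we may pass to subsequences.

*Step 1: the linear and continuous parts.* Conditioning on $(U,D)$ gives $\|\tilde f-f\|\ge c|\tilde\beta-\beta|$. Hence $\tilde\beta-\beta$, and the $L^2$ difference of the two index terms, are $O(n^{-1/2}\log^2n)$.

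Let $\bar u_k$ be the mean of $\pi_k$. The function

$$\phi(u)=\tilde\eta(u^\top\tilde\alpha+d_k^\top\tilde\theta)-\eta(u^\top\alpha+d_k^\top\theta)$$

is holomorphic and bounded on a fixed complex ball about $\bar u_k$. On a small real cube about $\bar u_k$, the density $\pi_k$ is bounded below. Approximate $\phi$ there by its Taylor polynomial of degree $O(\log n)$. On a cube, a derivative of fixed order of a polynomial is bounded by a power of the degree times its $L^2$ norm. Therefore

$$|\partial^i\phi|\le n^{-1/2}(\log n)^{C_i}\quad\text{on the cube}.\tag{8}$$

By (F3), $|\eta'(u^\top\alpha+d_k^\top\theta)|\ge ca^C$ at some point of the cube. The gradient bound at that point shows that $\alpha$ is within $e^{C\Lambda-\ell}=o(a)$ of a multiple of $\tilde\alpha$. Thus $\tilde\alpha\neq0$, and the angle between the two vectors is at most $e^{C\Lambda-\ell}$. Put

$$\lambda=\tilde\alpha^\top\alpha/a^2>0,\qquad g(z)=\tilde\eta(\lambda z),\qquad\delta_k=d_k^\top(\tilde\theta/\lambda-\theta),$$

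$$h_k(z)=g(z+\delta_k)-\eta(z).$$

We have $|\tilde\alpha-\lambda\alpha|\le e^{C\Lambda-\ell}$, and $\tilde\eta$ is Lipschitz on $\mathbb R$. Hence

$$\int h_k^2\,p_k\le e^{C\Lambda}/n.\tag{9}$$

*Step 2: consistency.* Let $y_k=\bar u_k^\top\tilde\alpha+d_k^\top\tilde\theta$. This is bounded and equals $\lambda(m_k+\delta_k)+o(1)$. Differentiating in the direction of $\alpha$ in (8), and using Assumption 4, gives

$$\lambda^i\tilde\eta^{(i)}(y_k)-\eta^{(i)}(m_k)\to0\qquad\text{for every }i\ge0.\tag{10}$$

By Montel's theorem we may assume that $\tilde\eta$ converges locally uniformly.

If $\lambda\to0$, then (10) makes $\eta_0$ constant. If $\lambda\to\infty$, then $a\to0$ and the limit of $\tilde\eta$ is constant, so all $\eta_0(d_k^\top\theta_0)$ are equal. Assumption 3 excludes both cases.

We may therefore assume that $\lambda$ has a positive finite limit and that each $\delta_k$ converges. By (10) and the identity theorem, $g(\cdot+\delta_k)\to\eta_0$ for every $k$. As $\eta_0$ is not periodic, $\delta_k-\delta_l\to0$. The spanning condition gives $\tilde\theta/\lambda-\theta\to0$. Since $|\tilde\gamma|=|\gamma|=1$, we conclude that

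$$\lambda\to1,\qquad\delta_k\to0,\qquad\tilde\gamma-\gamma\to0,\qquad g\to\eta_0\ \text{locally uniformly on }\Omega_\rho.$$

*Step 3: removing the shifts.* For $1\le i\le K$, let $g_i(z)$ be $(i-1)!$ times the divided difference of $g$ at $z+\delta_1,\dots,z+\delta_i$. Repeated nodes are allowed.

By the Hermite–Genocchi formula, $g_i$ is an average of small real translates of $g^{(i-1)}$. Thus $g_i\to\eta_0^{(i-1)}$, and each derivative of $g_i$ is uniformly bounded on $\Omega_{\rho'}$ for fixed $\rho'<\rho$. By Newton's interpolation formula, there are constant vectors $b_k$ with

$$g(\cdot+\delta_k)=(g_1,\dots,g_K)\,b_k.$$

Define the Wronskians

$$W=\operatorname{Wr}(g_1,\dots,g_K),\qquad F=\operatorname{Wr}(g_1,\dots,g_K,\eta).$$

The limit of $W$ is not identically zero. Otherwise $\eta_0$ would be a bounded solution of a linear differential equation with constant coefficients, and hence a finite combination of sines and cosines. The key identity is

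$$F=-\operatorname{Wr}(g_1,\dots,g_K,h_k)\qquad\text{for every }k.\tag{11}$$

So the single function $F$ inherits smallness from all the cells.

Suppose $w_k(x)>0$. By (9) and (F1), the average of $h_k^2$ over $I_{k,x}$ is at most $e^{C\Lambda-2w_k(x)}$. Chebyshev's inequality and Lemma 2 give

$$|h_k^{(i)}(x)|\le e^{C_i\Lambda-w_k(x)}.\tag{12}$$

This bound is trivial where $w_k(x)=0$. By (11), $|F^{(i)}|\le e^{C_i\Lambda-w}$ on $[-R,R]$.

Unless $F^{(i)}$ vanishes identically, apply Lemma 3 to $v=-\log|F^{(i)}/C|$, where $C$ bounds $F^{(i)}$ on $\Omega_{\rho'}$. For every fixed $i$ and large $n$ we obtain

$$|F^{(i)}(x)|\le Ce^{-(1-\zeta)t_j},\qquad m_j\le x\le m_{j+1}.\tag{13}$$

*Step 4: passing from one cell to the next.* Put $r=e^{-\zeta t_j}$. By (F3), there is $y\in[0,r]$ such that $|W|\ge cr^N$ on the segment from $z_j=m_j+\mathrm iy$ to $z_{j+1}=m_{j+1}+\mathrm iy$. The integer $N$ does not depend on $\zeta$.

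Expand in $\mathrm iy$ to a fixed order exceeding $1/\zeta$, so that the remainder is $O(e^{-t_j})$. By (13), $|F|\le Ce^{-(1-\zeta)t_j}$ on the segment. By (12), $w_k(m_k)\ge\ell-C$ and $t_j\le\ell+C$, the same bound holds for $h_k^{(i)}(z_k)$, where $k=j,j+1$ and $i<K$.

Let $\Phi$ be the Wronskian matrix of $g_1,\dots,g_K$, and put

$$V[h]=\Phi^{-1}(h,h',\dots,h^{(K-1)})^\top.$$

Then $V[\eta]=b_k-V[h_k]$ for every $k$. Variation of constants gives

$$V[\eta]'=\Phi^{-1}(0,\dots,0,F/W)^\top.$$

Since $|\Phi^{-1}|\le C/|W|$, integration along the segment yields

$$|b_{j+1}-b_j|\le Cr^{-2N}e^{-(1-\zeta)t_j}.$$

Evaluate $g(\cdot+\delta_{j+1})-g(\cdot+\delta_j)$ at a fixed real point where $\eta_0'\ne0$. This gives

$$|\delta_{j+1}-\delta_j|\le C\exp\{-(1-(2N+1)\zeta)t_j\}.$$

Finally, $a(\tilde\tau-\tau)=\tilde\theta/\lambda-\theta+O(e^{C\Lambda-\ell})$ by Step 1. As $\zeta$ is arbitrary, (7) follows. □

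Theorem 1 gives the properties of the procedure in Section 2.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and fix $\zeta>0$.*

*(a) $\Pr\{\gamma\in\mathcal C(\rho)\}\to1$ uniformly over $\mathcal F(\rho)$, including $a=0$.*

*(b) Let Assumptions 3 and 4 also hold, and fix $b\neq0$. With probability tending to one, every $\tilde\gamma\in\mathcal C(\rho)$ satisfies $|\tilde\gamma-\gamma|\le\zeta$ and*

$$a|b^\top(\tilde\tau-\tau)|\le e^{-(1-\zeta)t(b)}.$$

*(c) Suppose further that the set of active variables is fixed, and that the nonzero entries of $\beta$, $\alpha/a$ and $\theta$ are bounded away from zero. Let $S$ be the support of $\theta$, and let $b$ be as in (5). With probability tending to one, Step 1 selects exactly the active variables, and*

$$|\hat\beta-\beta|+\Big|\frac{\hat\alpha}{|\hat\alpha|}-\frac\alpha a\Big|\le n^{-1/2+\zeta},\qquad a|b^\top(\hat\tau-\tau)|\le e^{-(1-\zeta)t(b;S)}.$$

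*Proof.* Work on the event of Lemma 1. There $Q(f)$ exceeds the minimum of $Q$ by at most $C(\log n)^3$, which proves (a).

Every fit defining $\mathcal C(\rho)$ has $Q\le Q(f)+(\log n)^4$, so Theorem 1 applies to it. Expand $b$ in the vectors listed in (5). Only finitely many spanning sets can occur, so the coefficients can be taken bounded. This proves (b).

A minimizer of (2) has $Q\le Q(f)+C(\log n)^4$. By Theorem 1 with $\rho_*$ in place of $\rho$, it contains every active variable. Any further variable costs $(\log n)^4$, while $Q$ can fall below $Q(f)$ by at most $C(\log n)^3$. The selection is therefore exact.

The truth is then feasible in Step 2, so $\hat\rho\ge\rho$. Theorem 1 applies to the final fit, and $\hat\tau-\tau$ vanishes outside $S$. Expanding $b$ as before proves (c). □

To show that the exponent is optimal, we construct an analytic function that looks like a step at sample size $n$. We assume that the index is essentially bounded:

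$$\Pr(|U^\top\alpha+D^\top\theta|>R)=o(1/n).\tag{14}$$

For large $R$, this holds if $U$ is bounded. It also holds if $U$ is normal in each cell and $a=O((\log n)^{-1/2})$.

**Lemma 4.** *Let Assumptions 1–4 and (14) hold, and fix $\zeta>0$. For large $n$ and each $j<K$, there is a function $\chi_j$, holomorphic on $\Omega_\rho$ and real on $\mathbb R$, such that*

$$\sup_{\Omega_\rho}|\chi_j|\le e^{(1+\zeta)t_j},\qquad n\int(\chi_j-1_{\{k>j\}})^2p_k\le e^{2(1+\zeta)t_j}\quad\text{for all }k.$$

*Proof.* It suffices to obtain $C\zeta$ in place of $\zeta$, for small $\zeta$. If $m_{j+1}-m_j\le c_0a$, then $t_j\ge\ell-C$ and $\chi_j=0$ works. Otherwise (6) shows that $\log_+\{1/(m_{j+1}-m_j)\}=o(t_j)$. Hence $m_{j+1}-m_j\ge2r$, where $r=e^{-\zeta t_j}$.

*Step 1: a product that is small on the data.* By (3), (4) and (F2), there are $x_*\in[m_j,m_{j+1}]$ and a measure $\mu$ on $[-R,R]$ with

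$$G\mu\ge w\ \text{on }[-R,R],\qquad G\mu(x_*)\le t_j+1.$$

The mass of $\mu$ is at most $Ct_j$, since $G\ge c$ on $[-2R,2R]$. Averaging $G\mu\ge\ell-C$ over $J_1$ shows that the mass tends to infinity. So we can choose $\kappa\in[(1+\zeta)/2,(1+2\zeta)/2]$ such that $\kappa\mu$ has integer mass $L$.

Cut $\kappa\mu$ from left to right into probability measures $\mu_1,\dots,\mu_L$. Let $s_i$ be the right endpoint of the support of $\mu_i$, and define

$$B(z)=\prod_{i=1}^L\tanh\{\pi(z-s_i)/4\rho\}.$$

Then $|B|\le1$ on $\Omega_\rho$. On the real line, $G$ decreases with distance. Comparing each point $s_i$ with an adjacent measure therefore gives

$$\kappa G\mu(x)-\max_iG\mu_i(x)\le-\log|B(x)|\le\kappa G\mu(x)+2\max_iG(x-s_i).\tag{15}$$

The function $e^{G/2}$ is locally integrable. By Jensen's inequality, the subset of $[-R,R]$ where $\max_iG\mu_i>C_1\Lambda$ has measure at most $CLe^{-C_1\Lambda/2}$. For a large fixed $C_1$, this is below $c_0a(\log n)^{-2}$. Outside that subset,

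$$-\log B^2\ge w+\zeta G\mu-2C_1\Lambda.$$

Let $A_k=\{|x|\le R:|x-m_k|\le C_2a\log n\}$. By (F1) and (14), we can choose $C_2$ so that $\int_{A_k^c}p_k=o(1/n)$. Lemma 3 gives $\zeta G\mu/\Lambda\to\infty$ on $A_k$. Applying Lemma 2 on $I_{k,x}$, we obtain

$$B(x)^2\le e^{-w_k(x)-\Lambda},\qquad x\in A_k.\tag{16}$$

*Step 2: cancelling the other gaps.* Suppose that $K'$ of the intervals $[m_i,m_{i+1}]$ with $i\ne j$ have positive length. By linear algebra, there is a nonzero real polynomial $P$ of degree at most $K'$ such that

$$H(z)=P(z)B(z)^2e^{-z^2}$$

integrates to zero over each of them. The polynomial must change sign inside each of these intervals. Thus it has degree $K'$ and no zero in $(m_j,m_{j+1})$. Take it monic, and put

$$Z=\int_{m_j}^{m_{j+1}}H,\qquad\chi_j(z)=\frac1Z\int_{m_1}^zH.$$

Then $\chi_j(m_k)=1_{\{k>j\}}$, and $|\chi_j|\le C/|Z|$ on $\Omega_\rho$.

By (16) and (F1), $|\chi_j(x)-\chi_j(m_k)|\le Ce^{-w_k(x)-\Lambda}/|Z|$ on $A_k$. Moreover $e^{-2w_k}p_k\le1/(na)$, and $A_k$ has length $O(a\log n)$. Hence

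$$n\int(\chi_j-1_{\{k>j\}})^2p_k\le C/Z^2.$$

*Step 3: a lower bound for $|Z|$.* Let $I\subset[m_j,m_{j+1}]$ have length $r$ and endpoint $x_*$. Uniformly in $|s|\le R$, the average of $G(\cdot-s)$ over $I$ is at most $(1+o(1))G(x_*-s)$. Indeed, if $|x_*-s|\le\sqrt r$, the excess is bounded above while $G(x_*-s)\to\infty$. Otherwise the excess is $O(\sqrt r)$.

By Jensen's inequality applied to $\sum_ie^{G(\cdot-s_i)/2}$, the average of $\max_iG(\cdot-s_i)$ over $I$ is at most $2\log(CL/\sqrt r)$. The average of $-\log|P|$ is at most $K\log(C/r)$. By (15), the average of $-\log|H|$ is therefore at most $(1+C\zeta)t_j$.

Since $H$ has constant sign on $[m_j,m_{j+1}]$, Jensen's inequality gives $|Z|\ge re^{-(1+C\zeta)t_j}$. This proves the lemma. □

**Theorem 3.** *Let Assumptions 1–4 and (14) hold, and let $\varepsilon\sim N(0,\sigma^2)$ with $\sigma>0$. Fix $\zeta>0$, a set $S$ containing the support of $\theta$, and $b$ as in (5). There are two parameter sequences, indexed by $i=0,1$, with the following properties.*

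*Both satisfy Assumptions 3 and 4 with limit $(\gamma_0,\eta_0)$. They share $\beta$ and the direction of $\alpha$, their discrete coefficients are supported in $S$, and $\gamma^{(0)}=\gamma$. Every estimator $\check\tau$ satisfies*

$$\max_{i=0,1}\Pr\nolimits_i\big\{a|b^\top(\check\tau-\tau^{(i)})|\ge e^{-(1+\zeta)t(b;S)}\big\}\ge\tfrac12-o(1).$$

*Proof.* Write $t=t(b;S)$. Let $b^\circ$ be the projection of $b$ on the orthogonal complement of

$$\{d_{j+1}-d_j:t_j>t\}\cup\{e_i:i\notin S\}.$$

It is nonzero by (5). Only finitely many subspaces can occur, so $b^\top b^\circ\ge c$. Put

$$\delta=e^{-(1+2\zeta/3)t},\qquad\delta_k=\delta\,d_k^\top b^\circ,\qquad g(z)=(1-1/t)\,\eta((1-1/t)z).$$

On $\Omega_{\rho(1+1/(2t))}$ we have $|g|\le(1-1/t)M$ and $|g'|\le Ct$.

Let $\nu=|(\alpha,\theta+\delta b^\circ)|=1+O(\delta)$, and define

$$\gamma^{(1)}=(\alpha,\theta+\delta b^\circ)/\nu,\qquad\eta^{(1)}(z)=g(\nu z).$$

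Take $\chi_j$ from Lemma 4 with $\zeta/3$ in place of $\zeta$, and define $\gamma^{(0)}=\gamma$ and

$$\eta^{(0)}(z)=g(z+\delta_1)+\sum_{j:t_j\le t}\chi_j(z)\{g(z+\delta_{j+1})-g(z+\delta_j)\}.$$

The sum is $O(te^{-\zeta t/3})=o(1/t)$ on $\Omega_\rho$. So both links lie in $\mathcal A(\rho)$ and converge to $\eta_0$.

In cell $k$, let $T=U^\top\alpha+d_k^\top\theta$. The index term under the second parameter is $g(T+\delta_k)$. Since $\delta_{j+1}=\delta_j$ whenever $t_j>t$, the two regression functions differ by

$$\sum_{j:t_j\le t}\{\chi_j(T)-1_{\{k>j\}}\}\{g(T+\delta_{j+1})-g(T+\delta_j)\}.$$

By Lemma 4, the Kullback–Leibler divergence between the two samples is $O(e^{-2\zeta t/3})\to0$. On the other hand,

$$a\,b^\top(\tau^{(1)}-\tau^{(0)})\ge c\delta>2e^{-(1+\zeta)t}.$$

The conclusion follows from Pinsker's inequality and the two-point testing bound. □

Under the combined conditions of Theorems 2(c) and 3, the procedure thus attains the best exponent available to an oracle who knows the active variables and $\rho$. The last theorem shows that Assumption 4 cannot be weakened in general.

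**Theorem 4.** *Let Assumptions 1 and 2 hold with $\varepsilon\sim N(0,\sigma^2)$, $\sigma>0$, and let $q\ge2$. Suppose that $a\le n^{-c}$, that $\theta\to\theta_0$, and that the values $d_k^\top\theta_0$ are distinct. Fix $\eta\in\mathcal A(\rho)$ with $\sup_{\Omega_\rho}|\eta|<M$.*

*For every unit vector $\theta_*$ close enough to $\theta_0$, there are links $\eta_n^*\in\mathcal A(\rho)$ such that the samples under $(\beta,\gamma,\eta)$ and $(\beta,(\alpha,\sqrt{1-a^2}\,\theta_*),\eta_n^*)$ have total variation distance tending to zero. Hence no estimator of the index is consistent along both sequences when $\theta_*\neq\theta_0$.*

*Proof.* Fix an integer $J>1/c$. Put $x_k=d_k^\top\theta$ and $x_k^*=\sqrt{1-a^2}\,d_k^\top\theta_*$. By Hermite interpolation, there is a real polynomial $P_n$ of degree less than $KJ$ such that $\eta_n^*=\eta+P_ne^{-z^2}$ satisfies

$$\eta_n^{*(i)}(x_k^*)=\eta^{(i)}(x_k),\qquad i<J,\ k\le K.$$

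The nodes are separated, so the coefficients of $P_n$ are $O(|\theta_*-\theta_0|)+o(1)$. Thus $\eta_n^*\in\mathcal A(\rho)$ for large $n$. By Taylor's theorem, the regression functions differ by at most $C|U^\top\alpha|^J$. The divergence between the samples is $O(na^{2J})\to0$. □

## 4 Examples

We now evaluate (4). In the two corollaries, Assumptions 1–4 hold, $U$ is bounded, and $[-R,R]$ contains the support of the index.

**Corollary 1.** *Let $\gamma$ be fixed, and let $E$ be the support of the index. Let $\omega(x)$ be the probability that planar Brownian motion started at $x$ hits $E$ before leaving $\Omega_\rho$. Then*

$$e^{-t_j}=n^{-\omega_j/2+o(1)},\qquad\omega_j=\min_{m_j\le x\le m_{j+1}}\omega(x).$$

*We have $\omega_j=1$ if $[m_j,m_{j+1}]\subset E$, and $0<\omega_j<1$ otherwise.*

*Proof.* The function $(\ell+C)\omega$ is admissible in (3). Conversely, let $E'$ be a union of closed intervals, one inside the interior of each cell's support. Then $w\ge\ell-C_{E'}$ on $E'$, so $\Psi\ge(\ell-C_{E'})\omega_{E'}$ by the minimum principle. As the intervals increase to the interiors, $\omega_{E'}\uparrow\omega$, because the omitted set is finite. The convergence is uniform on $[-R,R]$ by Dini's theorem. The last assertion follows from the strong maximum principle. □

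For instance, let $U$ be uniform on $[-1,1]$ in both cells, with $D=\pm1$ and $\theta>a$. Put $s_\pm=\tanh^2\{\pi(\theta\pm a)/2\rho\}$ and $\Pi(s)=(s_--s)(s_+-s)(1-s)$. On the gap, $\omega$ is even and convex, so its minimum is at zero. The substitution $s=\tanh^2(\pi z/2\rho)$ turns the boundary conditions into the value $1$ on $[s_-,s_+]$ and $0$ on $[1,\infty)$. The solution is the real part of an elliptic integral, and

$$\omega_1=\int_{-\infty}^0\frac{ds}{\sqrt{\Pi(s)}}\Big/\int_{-\infty}^{s_-}\frac{ds}{\sqrt{\Pi(s)}}.$$

**Corollary 2.** *Let $a\to0$ and $\theta=\sqrt{1-a^2}\,\theta_0$. Let $x_1<\dots<x_L$ be the distinct values of $d_k^\top\theta_0$. If $m_j\to x_l$ and $m_{j+1}\to x_{l+1}$, then*

$$t_j\sim\frac{\log n}{2\log(1/a)}\ \min_{x_l<x<x_{l+1}}\sum_{i=1}^LG(x-x_i).$$

*Proof.* For each $x_i$, take the uniform probability measure on one corresponding interval $J_k$. The sum of their potentials is at most $\log(1/a)+C$. By the minimum principle, $\Psi$ is at least $(1-o(1))\ell/\log(1/a)$ times this sum.

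For the upper bound, use intervals of length $Ca$ that cover the supports near each $x_i$. The corresponding sum is at least $\log(1/a)-C$ on these intervals. Its multiple by $(1+o(1))\ell/\log(1/a)$ is therefore admissible in (3).

Both sums converge to $\sum_iG(\cdot-x_i)$ locally uniformly away from the $x_i$, and both are uniformly large near these points. □

With two cells at limiting distance $\Delta>0$ and normal errors, the optimal error in $a\tau$ is thus

$$\{\tanh(\pi\Delta/8\rho)\}^{(1+o(1))\log n/\log(1/a)}.$$

**Normal covariates.** Let $U\sim N(0,1)$ in each cell, with $a=A/\sqrt{\log n}$ and $\theta\to\theta_0$. Then $w/\ell$ converges uniformly to

$$\max_k\{1-(x-d_k^\top\theta_0)^2/(2A^2)\}_+.$$

Hence $\Psi/\ell$ converges to the majorant (3) of this obstacle. The error decays as a power of $n$ for every $A>0$. This remains true when neighboring cells are more than $2\sqrt2A$ apart, although a fixed interval between them then contains no observation with probability tending to one.

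**Remark.** Variable selection can change the rate itself. Let $U$ be uniform on $[-1,1]$ in each of the cells $(0,0)$, $(1,1)$ and $(5,0)$. Take $\alpha=1/\sqrt2$ and $\theta=(1/\sqrt2,0)^\top$. The first two cells overlap, and the third lies beyond a gap, so $\omega_1=1>\omega_2$.

With normal errors, the optimal rate for $\tau_1$ in the full model is $n^{-\omega_2/2+o(1)}$. After selection, $e_1$ lies in the span of $(1,1)^\top$ and $e_2$, and Theorem 2(c) gives $n^{-1/2+o(1)}$. As with other oracle properties, this gain relies on the minimum signal condition. The coverage of $\mathcal C(\rho)$ does not.

## 5 Conclusion

For nondegenerate analytic links and the designs of Assumptions 1 and 2, overlap is not needed for estimation in the partial linear single-index model. It suffices that the continuous coefficients have norm $n^{-o(1)}$, and Theorem 4 shows that polynomial decay is in general too fast. The cost of missing overlap is given by the obstacle problem (3), and it is unavoidable for normal errors and an essentially bounded index.

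Our bounds match on the logarithmic scale only. Sharper rates, limit distributions, and a growing number of cells remain to be studied.
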